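\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Exc}{\mathcal{E}_{\bbQ}}
\newcommand{\Rhat}{\widehat{\calR}_{\mathsf{DR}}}
\newcommand{\fdr}{\hat f_{\mathsf{DR}}}
\newcommand{\Cdr}{C_{\mathsf{dr}}}
\newcommand{\Crf}{C_{\mathsf{rf}}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\op}{\mathsf{op}}
\DeclareMathOperator{\Tr}{Trace}

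\title{A short proof of learning bounds for\\ doubly-robust covariate shift adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly-robust (DR) estimator corrects for covariate shift by using two pilot estimates, one of the density ratio and one of the regression function. Lee and Ma (2025) stated two finite-sample guarantees for it: a structure-agnostic bound for general function classes and a $1/n$ bound for parametric models.

We prove the structure-agnostic theorem in about a page, under the same assumptions and with smaller constants. One supermartingale leads from the Rademacher complexity of the class to the deviation of the DR risk, and the only result quoted is Hoeffding's lemma for a bounded scalar variable. The parametric theorem is false as stated, because it omits a bias term. We give a counterexample and use the same supermartingale to prove a corrected theorem, which recovers the claimed bound when the product of the pilot errors is small.
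\end{abstract}

\section{Introduction}

A predictor is often fitted on one population and used on another. Under \emph{covariate shift}, the source and target populations have the same regression function but different covariate distributions, and only the source supplies labels. Importance weighting \cite{shimodaira} corrects for the shift, but inherits the error of the estimated density ratio. The \emph{doubly-robust (DR) estimator} of Kato, Matsui and Inokuchi \cite{kato} adds a pilot regression estimate, so that the two pilot errors enter through their product.

Lee and Ma \cite{LM} analyze this estimator in finite samples. Their proof for general function classes splits the error into three empirical processes. Each is treated by symmetrization, the Ledoux--Talagrand contraction principle and Talagrand's concentration inequality, in six lemmas altogether. Their parametric analysis is separate and uses vector Bernstein and matrix Hoeffding inequalities. We replace these tools by one elementary argument.
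\begin{enumerate}[label=(\roman*)]
\item \textbf{The structure-agnostic theorem at full strength.} Theorem~\ref{thm:main} implies \cite[Theorem 4.1]{LM} term by term. Its complete proof consists of identity \eqref{eq:mean}, Appendix~\ref{app:prelim} and Appendix~\ref{app:main}.
\item \textbf{The parametric theorem, corrected.} The bound of \cite[Theorems 5.1 and B.1]{LM} is claimed for pilots of arbitrary accuracy, and in that form it is false (Proposition~\ref{prop:counter}). Theorem~\ref{thm:param} restores the missing term. Corollary~\ref{cor:param} gives the claimed bound when that term is small.
\end{enumerate}

\subsection{Related works}

\paragraph{Doubly-robust learning.}
Double robustness has its roots in the missing-data literature \cite{robins}. For covariate shift, \cite{kato} proves asymptotic normality when both pilots are consistent and the product of their errors is $o_p(n^{-1/2})$. Excess risk bounds with a higher-order nuisance term are the subject of orthogonal statistical learning \cite{foster,liu}; see \cite{vdl} for a recent account. The bias term in Theorem~\ref{thm:param} has the form that this theory predicts. Our bias calculation is the one in \cite{LM}.

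\paragraph{Rademacher complexity bounds.}
We know of no other written proof of \cite[Theorem 4.1]{LM}. The shortest standard route we know follows \cite{bartlett}: apply McDiarmid's inequality \cite{mcdiarmid}, then symmetrization, then one-sided contraction \cite{ledoux,meir}. That route also gives the inequality in our Lemma~\ref{lem:key}, so we do not claim the inequality as new. Written out, however, it consists of three arguments: a Doob martingale, a ghost sample with random swaps, and an induction over coordinates. Our proof keeps only a martingale argument. The other two are replaced by the single display \eqref{eq:drift}, which compares a maximizer with an independent copy of itself.

\paragraph{Sources of the technique.}
Our supermartingale keeps the observed past and replaces the future by random signs. It is adapted from the relaxations of Rakhlin, Shamir and Sridharan in online learning \cite[Section 7.1]{rss}; see \cite{rs} for the link between regret and tail bounds. The last inequality in \eqref{eq:drift} is the two-point step from the usual proof of contraction \cite{ledoux,meir}. Bounding an increment by deleting one summand is Yurinskii's device \cite{yurinskii}. In the parametric case we trap a local minimum in a ball, as in the classical theory of maximum likelihood \cite{cramer} and its finite-sample versions \cite{ge,LM}.

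\section{Problem formulation}

Let $\bbP$ (the source) and $\bbQ$ (the target) be distributions of $(X,Y)\in\bbX\times\bbR$. We suppose that the density ratio $\rho^*=\mathrm d\bbQ_X/\mathrm d\bbP_X$ of their covariate marginals exists. It may be unbounded.

\begin{assumption}[Covariate shift]\label{as:shift}
One function $f^*$ satisfies $f^*(x)=\E_\bbP[Y\mid X=x]=\E_\bbQ[Y\mid X=x]$.
\end{assumption}

\paragraph{Data.}
We have $n+m$ independent observations: source pairs $(X_k,Y_k)\sim\bbP$ for $1\le k\le n$, and target covariates $X_k\sim\bbQ_X$ for $n<k\le n+m$. In \cite{LM} the sample sizes are written $n_\bbP$ and $n_\bbQ$.

\paragraph{Excess risk.}
For a function class $\calF$ containing $f^*$, the excess target risk of $f\in\calF$ is
\[
\Exc(f):=\E_\bbQ\{Y-f(X)\}^2-\E_\bbQ\{Y-f^*(X)\}^2=\|f-f^*\|_{L^2(\bbQ_X)}^2 .
\]
Measurability of suprema is left implicit in \cite{LM}. We use the standard convention that every member of $\calF$ is the pointwise limit of a sequence from one fixed countable subclass, so that suprema may be taken over that subclass.

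\section{Doubly-robust covariate shift adaptation}

Fix pilot estimates $\hat\rho$ of $\rho^*$ and $\hat f_0$ of $f^*$. As in \cite{LM}, they are treated as deterministic; pilots fitted on independent data are covered by conditioning. The DR estimator $\fdr$ is any minimizer over $\calF$ of
\[
\Rhat(f):=\frac1n\sum_{k\le n}\hat\rho(X_k)\Big[\{Y_k-f(X_k)\}^2-\{\hat f_0(X_k)-f(X_k)\}^2\Big]
+\frac1m\sum_{k>n}\{\hat f_0(X_k)-f(X_k)\}^2 .
\]
The squares of $f$ cancel in the first sum. Hence, up to a term that does not depend on $f$,
\begin{equation}\label{eq:risk}
\Rhat(f)=\frac2n\sum_{k\le n}\hat\rho(X_k)\{\hat f_0(X_k)-Y_k\}f(X_k)+\frac1m\sum_{k>n}\{f(X_k)-\hat f_0(X_k)\}^2+\text{const}.
\end{equation}

\paragraph{The bias.}
Write $\Err_\rho:=\|\hat\rho-\rho^*\|_{L^2(\bbP_X)}$ and $\Err_f:=\|\hat f_0-f^*\|_{L^2(\bbP_X)}$, and put
\[
\zeta:=(\hat\rho-\rho^*)(\hat f_0-f^*),\qquad \varepsilon:=\E_\bbP|\zeta(X)|\le\Err_\rho\,\Err_f .
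\]
The inequality is Cauchy--Schwarz. Let $g=f-f^*$. Under the boundedness assumptions below, taking expectations in \eqref{eq:risk} and using $\mathrm d\bbQ_X=\rho^*\,\mathrm d\bbP_X$ gives
\begin{equation}\label{eq:mean}
\E\big[\Rhat(f)-\Rhat(f^*)\big]
=2\E_\bbP\big[\hat\rho(\hat f_0-f^*)g\big]+\E_\bbQ\big[g^2-2(\hat f_0-f^*)g\big]
=\Exc(f)+2\E_\bbP[\zeta g].
\end{equation}

\section{Structure-agnostic learning bounds}

\subsection{Assumptions}

Our assumptions and their numbering are those of \cite{LM}.

\begin{assumption}[Well-specified model]\label{as:well}
The class $\calF$ contains $f^*$.
\end{assumption}
\begin{assumption}[Bounded model and labels]\label{as:bounded}
Every $f\in\calF$ takes values in $[-1,1]$, and so does $Y$, almost surely under $\bbP$ and $\bbQ$.
\end{assumption}
\begin{assumption}[Bounded pilots]\label{as:pilots}
There are finite constants with $0\le\hat\rho\le\Cdr$ and $|\hat f_0|\le\Crf$.
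\end{assumption}

We abbreviate
\[
a:=\Cdr(1+\Crf),\qquad c:=1+\Crf,\qquad C:=a+c=(1+\Cdr)(1+\Crf).
\]

\subsection{The Rademacher complexity guarantee}

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, independent of the data. The Rademacher complexities of the shifted class $\calF^*:=\{f-f^*:f\in\calF\}$ on the two samples are
\[
\calR^\bbP_n:=\E\sup_{g\in\calF^*}\Big|\frac1n\sum_{k\le n}\sigma_kg(X_k)\Big|,\qquad
\calR^\bbQ_m:=\E\sup_{g\in\calF^*}\Big|\frac1m\sum_{k>n}\sigma_kg(X_k)\Big| .
\]

\begin{thm}[Structure-agnostic bound]\label{thm:main}
Let Assumptions \ref{as:shift}--\ref{as:pilots} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Exc(\fdr)\le 4\varepsilon+4a\,\calR^\bbP_n+4c\,\calR^\bbQ_m+4\sqrt{2\Big(\frac{a^2}{n}+\frac{c^2}{m}\Big)\log\frac1\delta}.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:main}. For comparison, the upper bound in \cite[Theorem 4.1]{LM} is
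\begin{align*}
&4\,\Err_\rho\Err_f+8a\,\calR^\bbP_n+8(3+\Crf)\calR^\bbQ_m
+4(1+\Cdr)(2+\Crf)\sqrt{2\log\tfrac3\delta}\,\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big)\\
&\quad+12(2+\Crf)\log\tfrac3\delta\,\Big(\frac{\Cdr}n+\frac1m\Big)
+8(1+\Cdr)(2+\Crf)\sqrt{\log\tfrac3\delta}\,\Big(\frac{\calR^\bbP_n}{\sqrt n}+\frac{\calR^\bbQ_m}{\sqrt m}\Big).
\end{align*}
Since $a,c\le(1+\Cdr)(2+\Crf)$, each term of \eqref{eq:main} is at most the corresponding term on the first line. The second line is not needed.

\section{Learning bounds for parametric models}

Now let $\calF=\{f(\cdot;\theta):\theta\in\Theta\}$ with $\Theta\subseteq\bbR^d$ and $f^*=f(\cdot;\theta^*)$. We regard $\Rhat$ as a function of $\theta$, with minimizer $\hat\theta_{\mathsf{DR}}$. Derivatives are taken in $\theta$, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}[Smoothness]\label{as:smooth}
The set $\Theta$ is star-shaped about $\theta^*$. Each $f(x;\cdot)$ is three times differentiable, and $\|\nabla f\|\le b_1$, $\|\nabla^2f\|_\op\le b_2$, $\|\nabla^3f\|_\op\le b_3$ on $\bbX\times\Theta$, for positive constants $b_1,b_2,b_3$.
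\end{assumption}
\begin{assumption}[Landscape]\label{as:land}
For every sample, $\Rhat$ has exactly one local minimizer on $\Theta$, and this point is a global minimizer.
\end{assumption}

Put $\psi(x):=\nabla f(x;\theta^*)$. The Fisher information matrices are $\calI_\mu:=2\E_\mu[\psi\psi^\top]$ for $\mu\in\{\bbP,\bbQ\}$. As in \cite{LM}, $\calI_\bbQ$ is taken to be invertible. Write
\[
\lambda:=\lambda_{\min}(\calI_\bbQ),\qquad \tau:=\Tr(\calI_\bbP\calI_\bbQ^{-1}),\qquad
\nu:=\sqrt{\frac\tau n+\frac dm},\qquad N:=\min\{n,m\}.
\]

\paragraph{The stated bound.}
Theorems 5.1 and B.1 of \cite{LM} assert that, under Assumptions \ref{as:shift}--\ref{as:land} and for $N$ above an explicit threshold,
\begin{equation}\label{eq:claimed}
\Exc(\fdr)\le18K^2C^2\nu^2\log(d/\delta)\quad\text{with probability at least }1-8\delta,
\end{equation}
where $K$ is an absolute constant. This would make the estimator consistent even when both pilots are wrong.

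\begin{prop}[Counterexample]\label{prop:counter}
For all $p,q\in(0,1)$ there is a model satisfying Assumptions \ref{as:shift}--\ref{as:land}, with $d=1$, $\calI_\bbP=\calI_\bbQ=2$, $\Err_\rho=p$ and $\Err_f=q$, in which
\[
\Exc(\fdr)=\varepsilon^2=p^2q^2\quad\text{almost surely, for all $n$ and $m$.}
\]
One may take $\Theta=[-1,1]$ or $\Theta=\bbR$. Thus, for any $K$ and any $\delta<1/8$, \eqref{eq:claimed} fails for all large $N$.
\end{prop}

The proof is in Appendix~\ref{app:counter}. The error in \cite{LM} occurs in its Appendix D.1, where expansions of $\Rhat$ at $\theta$ and at a comparison point $\theta^*+\mathbf z$ are subtracted. In the second expansion the bias term is evaluated at $\theta-\theta^*$ instead of $\mathbf z$, so it appears to cancel.

\paragraph{The corrected bound.}
Define
\[
\beta:=2\big\|\calI_\bbQ^{-1/2}\E_\bbP[\zeta\psi]\big\|\le\frac{2b_1\varepsilon}{\sqrt\lambda},\qquad
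B:=2Cb_3+6b_1b_2,\qquad \varepsilon_0:=\frac{\lambda^2}{64b_1B}.
\]
The proof in \cite{LM} is written for $\Theta=\bbR^d$; we allow any closed star-shaped $\Theta$. Set $S:=\Tr(\calI_\bbP\calI_\bbQ^{-2}+\calI_\bbQ^{-1})$ if $\Theta=\bbR^d$, and $S:=(\tau+d)/\lambda$ otherwise.

\begin{thm}[Parametric bound]\label{thm:param}
Let Assumptions \ref{as:shift}--\ref{as:land} hold with $\Theta$ closed. Let $t\ge1$ and suppose that
\begin{equation}\label{eq:burn}
N\ge200^2\,t\,\lambda^{-2}\max\{b_1^4,\ C^2B^2S\}.
\end{equation}
If $\varepsilon\le\varepsilon_0$, then with probability at least $1-3e^{-t}$,
\begin{equation}\label{eq:param}
\sqrt{\Exc(\fdr)}\le4\beta+23\,C\nu\sqrt t+\frac{16\,Cb_1t}{\sqrt\lambda\,N}.
\end{equation}
For arbitrary $\varepsilon$, the same holds with $4\beta$ replaced by $\varepsilon\max\{8b_1/\sqrt\lambda,\ 2/\varepsilon_0\}$.
\end{thm}

The excess risk therefore carries an extra term of order $\varepsilon^2\le\Err_\rho^2\Err_f^2$. By Proposition~\ref{prop:counter}, this order cannot be improved.

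\begin{cor}\label{cor:param}
In Theorem~\ref{thm:param}, take $t=\log(d/\delta)$ with $0<\delta\le1/8$. Suppose that \eqref{eq:burn} holds and that
\begin{equation}\label{eq:burn2}
N\lambda\min\{\tau,d\}\ge256\,b_1^2t .
\end{equation}
If $\varepsilon\le\varepsilon_0$ and $\beta\le C\nu\sqrt t$, then \eqref{eq:claimed} holds with $K=7$. For $\Theta=\bbR^d$, both \eqref{eq:burn} and \eqref{eq:burn2} follow from the sample size condition of \cite[Theorem B.1]{LM} with this $K$.
\end{cor}

The two conditions on the pilots hold if either pilot is exact. For a fixed model, they also hold once $\Err_\rho\Err_f$ is at most a small constant times $N^{-1/2}$. The proofs are in Appendices \ref{app:param} and \ref{app:cor}.

\section{Discussion}

The structure-agnostic bound rests on two properties of the DR risk. Its mean agrees with the target risk up to a constant and a product of pilot errors, and each observation contributes a Lipschitz function of one value of $f$. The second property holds for source and target observations alike, so one pass through the pooled sample suffices. In parametric models, curvature squares the bias term but does not remove it. A $1/n$ guarantee still needs a small product of pilot errors, in agreement with the asymptotic theory of \cite{kato}.

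\appendix

\section{Preliminary facts}\label{app:prelim}

We quote Hoeffding's lemma \cite{hoeffding}: if $D$ has mean zero and lies in an interval of length $2h$, then $\E e^{\gamma D}\le e^{\gamma^2h^2/2}$ for all real $\gamma$.

\begin{lemma}\label{lem:key}
Let $Z_1,\dots,Z_L$ be independent and let $T$ be a countable set. For each $k$, let $\ell_k,u_k:T\to\bbR$ be uniformly bounded random functions determined by $Z_k$, and let $h_k>0$ be a constant, such that
\[
|\ell_k(s)-\ell_k(s')|\le|u_k(s)-u_k(s')|\quad\text{and}\quad|\ell_k(s)|\le h_k\qquad(s,s'\in T).
\]
With $\bar\ell_k(s):=\E\ell_k(s)$ and independent uniform signs $\sigma_k$, independent of the $Z_k$, put
\[
W:=\sup_T\sum_k(\ell_k-\bar\ell_k),\qquad R:=\E\sup_T\sum_k\sigma_ku_k .
\]
Then for each $t>0$, we have $W\le2R+\sqrt{2t\sum_kh_k^2}$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
By exhausting $T$ with finite subsets, we may assume it is finite. Let $\E_k$ denote expectation given $Z_1,\dots,Z_k$, and define
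\[
V_k:=\E_k\max_T\Big\{\sum_{i\le k}(\ell_i-\bar\ell_i)+2\sum_{i>k}\sigma_iu_i\Big\},\qquad\text{so that}\quad V_0=2R,\quad V_L=W.
\]
Fix $k$ and let $\Phi:=\sum_{i<k}(\ell_i-\bar\ell_i)+2\sum_{i>k}\sigma_iu_i$, which does not involve $(Z_k,\sigma_k)$. Then
\[
V_k=\E_k\max_T(\Phi+\ell_k-\bar\ell_k),\qquad V_{k-1}=\E_{k-1}\max_T(\Phi+2\sigma_ku_k).
\]

\emph{The sequence $(V_k)$ is a supermartingale.} Condition on all variables except $(Z_k,\sigma_k)$, so that $\Phi$ is fixed. Let $\hat s$ be the first maximizer of $\Phi+\ell_k-\bar\ell_k$ in some fixed ordering of $T$. Let $\hat s'$ have the same law as $\hat s$ and be independent of $Z_k$. Then $\E\Phi(\hat s)=\E\Phi(\hat s')$ and $\E\bar\ell_k(\hat s)=\E\bar\ell_k(\hat s')=\E\ell_k(\hat s')$. Therefore
\begin{equation}\label{eq:drift}
\begin{aligned}
\E\max_T(\Phi+\ell_k-\bar\ell_k)
&=\E\big[\tfrac12\Phi(\hat s)+\tfrac12\Phi(\hat s')+\ell_k(\hat s)-\ell_k(\hat s')\big]\\
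&\le\E\big[\tfrac12\Phi(\hat s)+\tfrac12\Phi(\hat s')+|u_k(\hat s)-u_k(\hat s')|\big]\\
&\le\E\big[\tfrac12\max_T(\Phi+2u_k)+\tfrac12\max_T(\Phi-2u_k)\big]=\E\max_T(\Phi+2\sigma_ku_k).
\end{aligned}
\end{equation}
For the last inequality, use whichever of $\hat s,\hat s'$ has the larger value of $u_k$ in the first maximum, and the other in the second. Averaging over the variables of index greater than $k$ gives $\E_{k-1}V_k\le V_{k-1}$.

\emph{Its increments are small.} Put $D_k:=V_k-\E_{k-1}V_k$ and $U_k:=\E_k\max_T(\Phi-\bar\ell_k)$. The variable $U_k$ depends only on $Z_1,\dots,Z_{k-1}$. By the supermartingale property and the formula for $V_k$,
\begin{equation}\label{eq:incr}
W-2R\le\sum_kD_k,\qquad |V_k-U_k|\le\max_T|\ell_k| .
\end{equation}
Given $Z_1,\dots,Z_{k-1}$, the variable $D_k$ thus has mean zero and lies in an interval of length $2h_k$. Applying Hoeffding's lemma for $k=L,\dots,1$ gives $\E\exp(\gamma\sum_kD_k)\le\exp(\gamma^2\sum_kh_k^2/2)$. Markov's inequality with $\gamma=\sqrt{2t/\sum_kh_k^2}$ finishes the proof.
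\end{proof}

\section{Proofs for Sections 4 and 5}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $\Rhat(f^*)-\Rhat(f)=\sum_{k=1}^{n+m}\ell_k(f)$, where $\ell_k(f)$ is the contribution of observation $k$. By \eqref{eq:risk}, $\ell_k(f)$ vanishes at $f=f^*$ and is a $w_k$-Lipschitz function of $f(X_k)\in[-1,1]$, where $w_k=2a/n$ for $k\le n$ and $w_k=2c/m$ for $k>n$. So Lemma~\ref{lem:key} applies with
\[
u_k(f)=w_k(f-f^*)(X_k),\qquad h_k=2w_k,\qquad t=\log(1/\delta).
\]
Here $R\le2a\calR^\bbP_n+2c\calR^\bbQ_m$ and $\sum_kh_k^2=16(a^2/n+c^2/m)$.

By \eqref{eq:mean} and $|f-f^*|\le2$, every $f\in\calF$ satisfies $\Exc(f)\le4\varepsilon-\sum_k\bar\ell_k(f)$. Also $\sum_k\ell_k(\fdr)\ge0$, because $f^*\in\calF$. Hence $\Exc(\fdr)\le4\varepsilon+W$, and the lemma gives \eqref{eq:main}. \qed

\subsection{Proof of Proposition \ref{prop:counter}}\label{app:counter}

Let $\bbX$ be a single point and let $Y=0$ under $\bbP=\bbQ$, so that $\rho^*=1$ and $f^*=0$. Take $\hat\rho=1-p$, $\hat f_0=q$ and $\theta^*=0$. Let $f(\theta)=\theta$ on $[-1,1]$, or $f(\theta)=\tanh\theta$ on $\bbR$. Assumptions \ref{as:shift}--\ref{as:smooth} hold, and $\psi=1$. For any labels in $[-1,1]$ with average $\bar y$, \eqref{eq:risk} becomes
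\[
\Rhat(\theta)=\{f(\theta)-(1-p)\bar y-pq\}^2+\text{const}.
\]
Since $f$ is continuous and strictly increasing and $|(1-p)\bar y+pq|<1$, Assumption~\ref{as:land} holds. Almost surely $\bar y=0$, so $\fdr=pq$. \qed

\subsection{Proof of Theorem \ref{thm:param}}\label{app:param}

The supermartingale of Appendix~\ref{app:prelim} also gives the following standard Bernstein inequality. We use it for both the gradient and the Hessian.

\begin{lemma}\label{lem:vec}
Let $\xi_1,\dots,\xi_L$ be independent vectors in a Euclidean space, with $\|\xi_k\|\le M$ and $\sum_k\E\|\xi_k\|^2\le v$ for some $M,v>0$. For $t\ge1$, we have $\|\sum_k(\xi_k-\E\xi_k)\|\le4\sqrt{tv}+2Mt$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
Take $\ell_k(s)=u_k(s)=\langle s,\xi_k\rangle$ on a finite subset $T$ of the unit sphere. Then $R\le\E\|\sum_k\sigma_k\xi_k\|\le\sqrt v$. By \eqref{eq:incr}, $|D_k|\le2M$ and $\E_{k-1}D_k^2\le\E\|\xi_k\|^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E\exp(\gamma\sum_kD_k)\le e^{\gamma^2v}$ for $0<\gamma\le1/(2M)$. So $W\le2\sqrt v+\gamma v+t/\gamma$ with probability at least $1-e^{-t}$. Choose $\gamma=\min\{\sqrt{t/v},1/(2M)\}$ and let $T$ increase to a dense set.
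\end{proof}

The last assertion of the theorem follows from \eqref{eq:param} if $\varepsilon\le\varepsilon_0$, and from $\Exc\le4$ otherwise. So assume $\varepsilon\le\varepsilon_0$. Write $\calI:=\calI_\bbQ$, $\eta:=\sqrt{t/N}$ and $r:=\lambda/(4B)$. All eigenvalues of $\calI$ lie in $[\lambda,2b_1^2]$, so $S\ge\Tr(\calI^{-1})\ge\max\{1/\lambda,\ d/(2b_1^2)\}$. Together with $B\ge6b_1b_2$ and \eqref{eq:burn}, this gives
\begin{equation}\label{eq:small}
\lambda\le2b_1^2,\qquad b_1^2\eta\le\frac\lambda{200},\qquad Cb_2\sqrt d\,\eta\le CB\sqrt S\,\eta\le\frac\lambda{200}.
\end{equation}

\paragraph{The Hessian.}
By \eqref{eq:risk}, with all functions in the $k$-th summand evaluated at $X_k$,
\[
\nabla^2\Rhat(\theta)=\frac2n\sum_{k\le n}\hat\rho\,(\hat f_0-Y_k)\nabla^2f+\frac2m\sum_{k>n}\big[\nabla f\,\nabla f^\top+(f-\hat f_0)\nabla^2f\big].
\]
Along segments from $\theta^*$, this is Lipschitz in operator norm with constant $2ab_3+2(3b_1b_2+cb_3)=B$. Its value $H$ at $\theta^*$ has mean $\calI+2\E_\bbP[\zeta\,\nabla^2f(\cdot;\theta^*)]$, so $\|\E H-\calI\|_\op\le2b_2\varepsilon_0\le\lambda/96$.

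The source summands of $H$ have Frobenius norm at most $2ab_2\sqrt d/n$, and the target summands at most $2(b_1^2+cb_2\sqrt d)/m$. Put $J:=b_1^2+Cb_2\sqrt d$ and apply Lemma~\ref{lem:vec} with $v=4J^2/N$ and $M=2J/N$. By \eqref{eq:small}, $J\eta\le\lambda/100$ and $\eta\le1$. Hence $\|H-\E H\|_\op\le8J\eta+4J\eta^2\le\lambda/8$ with probability at least $1-e^{-t}$. On this event, since $Br=\lambda/4$,
\begin{equation}\label{eq:hess}
\|\nabla^2\Rhat(\theta)-\calI\|_\op\le\lambda/2\qquad\text{on}\quad\Theta_r:=\{\theta\in\Theta:\|\theta-\theta^*\|\le r\}.
\end{equation}

\paragraph{The gradient.}
The vector
\[
G:=\nabla\Rhat(\theta^*)=\frac2n\sum_{k\le n}\hat\rho\,(\hat f_0-Y_k)\psi+\frac2m\sum_{k>n}(f^*-\hat f_0)\psi
\]
has mean $2\E_\bbP[\zeta\psi]$. For a fixed symmetric matrix $A$, the summands of $AG$ have norm at most $2C\|A\psi\|/n$ or $2C\|A\psi\|/m$, and $\E_\mu\|A\psi\|^2=\frac12\Tr(A\calI_\mu A)$. By Lemma~\ref{lem:vec}, with probability at least $1-e^{-t}$,
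\begin{equation}\label{eq:grad}
\|AG\|\le\|A\,\E G\|+4C\sqrt{2t\Big(\frac{\Tr(A\calI_\bbP A)}n+\frac{\Tr(A\calI A)}m\Big)}+\frac{4Cb_1\|A\|_\op\,t}N .
\end{equation}
We use this for $A=\calI^{-1/2}$ and for $A=A_0$, where $A_0:=\calI^{-1}$ if $\Theta=\bbR^d$ and $A_0:=(\lambda\calI)^{-1/2}$ otherwise. From now on we work on these two events and \eqref{eq:hess}, which hold together with probability at least $1-3e^{-t}$.

In both cases $\|A_0\|_\op=1/\lambda$ and $\Tr\{A_0(\calI_\bbP+\calI)A_0\}=S$. Also $b_1\eta/\lambda\le1/(200b_1)\le\sqrt{2S}/200$. Hence
\begin{equation}\label{eq:inside}
\|A_0G\|\le\frac{2b_1\varepsilon_0}\lambda+4C\sqrt{2S}\,\eta+\frac{4Cb_1\eta^2}\lambda
\le\frac\lambda{32B}+6C\sqrt S\,\eta\le\Big(\frac1{32}+\frac6{200}\Big)\frac\lambda B<\frac r4 .
\end{equation}

\paragraph{The minimizer.}
Let $\theta^*+\Delta$ minimize $\Rhat$ on the compact star-shaped set $\Theta_r$. By \eqref{eq:hess}, $\nabla^2\Rhat\succeq\calI/2$ there, so
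\[
0\ge\Rhat(\theta^*+\Delta)-\Rhat(\theta^*)\ge G^\top\Delta+\tfrac14\|\calI^{1/2}\Delta\|^2 .
\]
Cauchy--Schwarz now gives
\begin{equation}\label{eq:delta}
\|\calI^{1/2}\Delta\|\le4\|\calI^{-1/2}G\| .
\end{equation}

We claim that $\|\Delta\|\le4\|A_0G\|$. If $\Theta\ne\bbR^d$, this follows from \eqref{eq:delta} and the definition of $A_0$. If $\Theta=\bbR^d$, optimality on a ball gives $\nabla\Rhat(\theta^*+\Delta)=-\alpha\Delta$ for some $\alpha\ge0$. By \eqref{eq:hess}, the left side equals $G+\calI\Delta+z$ with $\|z\|\le\lambda\|\Delta\|/2$. Taking the inner product with $\calI^{-1}\Delta$ yields $0\ge\frac12\|\Delta\|^2-\|\Delta\|\,\|\calI^{-1}G\|$, which proves the claim.

By \eqref{eq:inside}, $\|\Delta\|<r$. So $\theta^*+\Delta$ is a local minimizer on $\Theta$, and it equals $\hat\theta_{\mathsf{DR}}$ by Assumption~\ref{as:land}. Finally, $|\fdr-f^*-\psi^\top\Delta|\le b_2\|\Delta\|^2/2$ pointwise, so
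\[
\sqrt{\Exc(\fdr)}\le\Big(\frac1{\sqrt2}+\frac{b_2r}{2\sqrt\lambda}\Big)\|\calI^{1/2}\Delta\|
\le\Big(\frac1{\sqrt2}+\frac{\sqrt2}{48}\Big)\|\calI^{1/2}\Delta\|\le4\|\calI^{-1/2}G\| .
\]
Inequality \eqref{eq:grad} with $A=\calI^{-1/2}$ gives \eqref{eq:param}, since $16\sqrt2<23$. \qed

\subsection{Proof of Corollary \ref{cor:param}}\label{app:cor}

Since $\nu^2\ge\min\{\tau,d\}/N$, condition \eqref{eq:burn2} bounds the last term of \eqref{eq:param} by $C\nu\sqrt t$. Thus $\Exc(\fdr)\le28^2C^2\nu^2t\le18\cdot7^2C^2\nu^2t$ with probability at least $1-3\delta/d$.

The condition in \cite[Theorem B.1]{LM} is $N\ge\overline\kappa\,\mathcal N^*t$, where $\overline\kappa$ and $\mathcal N^*$ are explicit maxima. Keeping three entries of each, with $K=7$ and $\Theta=\bbR^d$, gives
\[
\overline\kappa\ge\max\Big\{(260b_1^2)^2,\ \Big(\frac{860}3CB\Big)^2,\ 1280b_1^2\Big\},\qquad
\mathcal N^*\ge\max\Big\{\frac1{\lambda^2},\ \frac S{\lambda^2},\ \frac1{\lambda\min\{\tau,d\}}\Big\}.
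\]
Multiplying corresponding entries gives \eqref{eq:burn} and \eqref{eq:burn2}. \qed

\end{document}
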